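\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathcal{P}_2(\R^d)}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ha}{\mathcal{H}^{d-1}}
\newcommand{\dr}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A global Mortensen equation on the space of probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
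\maketitle

\begin{abstract}
The classical Mortensen observer obeys a recursive equation of Kalman type as long as its value function has a unique, smooth and nondegenerate minimum. We study its recent extension to the Wasserstein space, for a transport equation observed through finitely many generalized moments. The drift and the observation map are $C^2$ with bounded first and second derivatives. The initial cost is half the squared Wasserstein distance to a prior with a $C^1$ density, whose gradient has a finite first moment.

We prove that, for all bounded data and on every finite time interval, the observer is unique and satisfies an exact equation of Kalman type. It is generated by a closed evolution equation that has exactly one Lipschitz solution. No smallness, genericity or regularity of the value function is assumed. The gain is explicit. Besides an inverse Hessian, it contains singular terms, one of which is carried by shocks and moves mass at a distance. This term is unavoidable: for every such drift, every such prior with unbounded support and every sufficiently precise localized sensor, there are noise-free data for which the observer solves no continuity equation with an integrable velocity. Finally, for dissipative drifts and disturbances of finite energy, the observer converges to the true measure under a detectability condition, which is necessary for the uniform convergence of any estimator.
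\end{abstract}

\tableofcontents

\section*{Introduction}

Minimum-energy estimation \cite{Mor68} selects, at each time, the trajectory that explains the past observations with the smallest disturbances. This definition asks for a new optimization whenever data arrive. It becomes an observer through the Mortensen equation, which updates the estimate by a gain applied to the innovation and reduces to the Kalman--Bucy filter \cite{KB61} for linear systems. The gain involves the inverse Hessian of the value function, so the equation presupposes that this function is smooth and has a nondegenerate minimum \cite{Fle97}. These properties have been proved under smallness conditions on the data in \cite{BS23} and, for a cubic wave equation, in \cite{Sch24}. For general data they fail, since the estimate can jump from one local minimum to another.
\medbreak
Morange \cite{Mor26} recently extended the minimum-energy principle to states that are probability measures. That work studies the value function $\V$ on $\Pro$ and its Hamilton--Jacobi--Bellman (HJB) equation, and defines the observer $\hat\mu_t$ as a minimizer of $\V(t,\cdot)$. It does not address whether this minimizer is unique, whether it satisfies an evolution equation, or whether it approaches the true state. Estimation of ensembles from aggregate data has also been treated by optimal transport in \cite{CK18,SHZKC20} and by a feedback particle filter in \cite{KM20}. To our knowledge, no exact equation for a nonlinear minimum-energy observer of a measure is available, even for small data.
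\medbreak
In this work we obtain such an equation, without any restriction on the size of the data or of the time interval. We consider a drift $b$ and an observation $y_t$ of the moments $\langle h,\rho_t\rangle=\int h\dr\rho_t$. The maps $b$ and $h$ are $C^2$ with bounded first and second derivatives, and the initial cost is $\frac12W_2^2(\cdot,\mu_0)$ for a prior $\mu_0$ with a regular density, for instance a Gaussian. Our main result, Theorem~\ref{MAIN}, states that $\hat\mu_t$ is unique and that
\[
\frac{\mathrm d}{\mathrm dt}\langle\phi,\hat\mu_t\rangle=\langle b\cdot\nabla\phi,\hat\mu_t\rangle+P_t(\phi)\big(y_t-\langle h,\hat\mu_t\rangle\big)
\]
for every test function $\phi$ and almost every $t$. The gain $P_t$ is computed from a control problem on $\R^d$ and a linear Wiener--Hopf equation, so that no HJB equation on $\Pro$ has to be solved. The underlying recursion is closed, and its only Lipschitz solution yields the \emph{global} minimizer of $\V(t,\cdot)$ at every time.
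\medbreak
This is not the equation suggested by the Riemannian picture of $\Pro$, in which the innovation would act through a velocity field. Individual particles still jump between competing trajectories. The prior spreads these jumps over time, and they add up to a nonlocal flux of mass that is part of the gain. Theorem~\ref{JUMP} shows that this flux occurs, with noise-free data, for every sufficiently precise localized sensor and every prior with unbounded support. Theorem~\ref{CONV} shows that, for dissipative and detectable systems with disturbances of finite energy, the solution converges to the true measure.
\medbreak
Several ingredients are known. The problem is convex for the linear structure of measures, and the resulting duality is standard in potential mean field games and mean field optimization \cite{LL07,LP23}. That a random linear perturbation stabilizes nonconvex minimization is used in online learning \cite{SN20}. Surface integrals similar to ours appear in the Hessian of semi-discrete optimal transport \cite{KMT19}, and shock displacements appear in the sensitivity analysis of piecewise smooth solutions of conservation laws \cite{BM95}. The convergence proof adapts the energy arguments of \cite{Kre03,AR21}. The main new tool is Theorem~\ref{RESPONSE}, which differentiates the law of the optimal trajectories along an arbitrary Lipschitz curve of multipliers, with no assumption on the structure of the shocks. Differentiability at a generic multiplier would not suffice, because the curve is imposed by the data.
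\medbreak
\textbf{Organization of the paper.} Section 1 recalls the classical equation and some facts on functions of bounded variation. Section 2 states the problem and the assumptions. In Section 3 we prove the response formula, from which we derive the Mortensen equation in Section 4. Section 5 shows that the nonlocal term is necessary, and Section 6 deals with convergence.

\section{Background on the Mortensen equation and on functions of bounded variation}

\subsection{The Mortensen equation in finite dimension}

For a prior guess $z\in\R^d$, the classical value function is
\[
V(t,x)=\inf_{\gamma_t=x}\Big\{\frac12|\gamma_0-z|^2+\frac12\int_0^t|\dot\gamma_s-b(\gamma_s)|^2+|y_s-h(\gamma_s)|^2\dr s\Big\}.
\]
If $V$ is smooth and $V(t,\cdot)$ has a unique nondegenerate minimum $\hat x_t$, then
\begin{equation}\label{CLASSIC}
\dot{\hat x}_t=b(\hat x_t)+\nabla^2V(t,\hat x_t)^{-1}Dh(\hat x_t)^T\big(y_t-h(\hat x_t)\big).
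\end{equation}
By the implicit function theorem, the gain $(\nabla^2V)^{-1}Dh^T$ is the derivative at $a=0$ of the minimizer of $V(t,\cdot)-a\cdot h$. This description of the gain keeps a meaning for measures.

\subsection{Functions of bounded variation}\label{BV}

Let $X\in BV_{\rm loc}(\R^d;\R^k)$ be locally bounded. We use the following facts, see \cite[Lemma 3.76, Theorems 3.78 and 3.96]{AFP00}. The measure $|DX|$ vanishes on $\Ha$-null sets. At $\Ha$-almost every $z$, there are $X^\pm(z)\in\R^k$ and a unit vector $n(z)$ such that
\begin{equation}\label{BLOWUP}
X(z+\varepsilon w)\longrightarrow X^-(z)+\one_{\{w\cdot n(z)>0\}}[X](z)\quad\text{in }L^1_{\rm loc}(\mathrm dw)\text{ as }\varepsilon\downarrow0,
\end{equation}
where $[X]=X^+-X^-$. The jump set is $S=\{[X]\neq0\}$, and outside $S$ we write $X(z)$ for the common value of $X^\pm(z)$. The derivative splits into three mutually singular measures,
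\[
DX=\nabla X\dr z+[X]\otimes n\,\Ha|_S+D^cX,
\]
the last one being the Cantor part. If $f$ is $C^1$, Vol'pert's chain rule states that $g(z)=f(z,X(z))$ is in $BV_{\rm loc}$, with
\begin{equation}\label{VOLPERT}
Dg=\big(\nabla_zf+\nabla X^T\nabla_xf\big)\dr z+\big(f(z,X^+)-f(z,X^-)\big)n\,\Ha|_S+(D^cX)^T\nabla_xf.
\end{equation}
The gradient $X$ of a convex function on $\R^d$ is in $BV_{\rm loc}$, and $DX$ takes its values in the symmetric nonnegative matrices. The same then holds for each of its three parts. In particular, $|DX|\le\operatorname{div}X$ and $[X]=|[X]|\,n$.

\section{The filtering problem on the space of probability measures}

Following \cite{Mor26}, we consider the perturbed transport equation
\begin{equation}\label{MODEL}
\partial_s\rho_s+\nabla\cdot\big((b+v_s)\rho_s\big)=0
\end{equation}
and the criterion
\[
\mathcal J_t(\rho,v)=\frac12W_2^2(\rho_0,\mu_0)+\frac12\int_0^t\Big(\int_{\R^d}|v_s|^2\dr\rho_s+\big|y_s-\langle h,\rho_s\rangle\big|^2\Big)\dr s.
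\]
The value $\V(t,\mu)$ is the infimum of $\mathcal J_t$ over the solutions of \eqref{MODEL} with $\rho\in AC^2(0,t;\Pro)$ and $\rho_t=\mu$. Throughout the paper, we assume that:
\begin{enumerate}
\item[(H1)] $b:\R^d\to\R^d$ and $h:\R^d\to\R^m$ are $C^2$, with bounded first and second derivatives,
\item[(H2)] $\mu_0=p\dr z\in\Pro$, with $p\in C^1(\R^d)$ and $\int(1+|z|)|\nabla p|\dr z<\infty$,
\item[(H3)] $y\in L^\infty_{\rm loc}(\R_+;\R^m)$.
\end{enumerate}
We fix an arbitrary horizon $T>0$. We write $\Phi_s$ for the flow of $b$, $\HH=H^1(0,T;\R^d)$ and $\omega(z)=(1+|z|^2)^{1/2}$. A \emph{test function} is a $C^1$ function on $\R^d$ with bounded gradient.

Let $\M$ be the space of $\R^m$-valued Borel measures on $[0,T]$, with the total variation norm $\|\cdot\|$. We identify $\ell\in L^2(0,t;\R^m)$ with the measure $\one_{[0,t]}\ell\dr s$. We also use the weaker norm
\[
\|\kappa\|_*=\sup\Big\{\int f\cdot\mathrm d\kappa\ :\ \|f\|_{W^{1,\infty}(0,T)}\le1\Big\}\le\|\kappa\|.
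\]
If $t\mapsto\lambda^t\in\M$ is Lipschitz for $\|\cdot\|$, then, since $C([0,T])$ is separable, it has a weak-$*$ derivative $\dot\lambda^t\in\M$ at almost every $t$, and it is the weak-$*$ integral of this derivative. By the Arzel\`a--Ascoli theorem, the difference quotients also converge for $\|\cdot\|_*$. The constants $C$ may depend on $T$, $b$, $h$, $p$, $\|y\|_{L^\infty(0,T)}$ and on a bound for the norms of the multipliers $\lambda\in\M$ involved.

For $\lambda\in\M$, $z\in\R^d$ and $\gamma\in\HH$, we set
\[
H_\lambda(\gamma)=\int h(\gamma_s)\cdot\lambda(\mathrm ds),\qquad
\A(\lambda,z,\gamma)=\frac12|\gamma_0-z|^2+\frac12\int_0^T|\dot\gamma_s-b(\gamma_s)|^2\dr s-H_\lambda(\gamma),
\]
and $\A=+\infty$ on continuous paths that are not in $\HH$. For $t\le T$,
\begin{equation}\label{LAGR}
\V(t,\mu)=\inf_\Pi\Big\{\int\A(0,z,\gamma)\dr\Pi+\frac12\|y-Y^\Pi\|^2_{L^2(0,t)}\Big\},\qquad Y^\Pi_s=\int h(\gamma_s)\dr\Pi,
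\end{equation}
where $\Pi$ ranges over the probability measures on $\R^d\times C([0,T];\R^d)$ under which $z\sim\mu_0$ and $\gamma_t\sim\mu$. Indeed, by the superposition principle \cite[Theorem 8.2.1]{AGS08}, a solution of \eqref{MODEL} of finite cost is the family of marginals of a measure on integral curves of $b+v$. We continue these curves by $\Phi$ after time $t$ and glue with an optimal coupling of $\mu_0$ and $\rho_0$, which gives a plan $\Pi$ of the same cost. Conversely, the marginals of a plan of finite cost solve \eqref{MODEL} with $v_s(x)=\mathbb E[\dot\gamma_s-b(\gamma_s)\mid\gamma_s=x]$, and their cost is no larger by Jensen's inequality.

\section{Response of the optimal trajectories}

In this section we minimize $\A(\lambda,z,\cdot)$ for each $z$, and we study how the law of the minimizer under $z\sim\mu_0$ depends on $\lambda$. The multiplier $\lambda$ will later be the observation residual.

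\subsection{The problem for one particle}

A minimizer is determined by $z$ and by its initial point $x$, through the system
\begin{equation}\label{SHOOT}
\gamma_s=x+\int_0^s\big(b(\gamma_r)+v_r\big)\dr r,\qquad
v_s=x-z-\int_0^sDb(\gamma_r)^Tv_r\dr r-\int_{[0,s]}Dh(\gamma_r)^T\lambda(\mathrm dr).
\end{equation}

\begin{lemma}\label{SHOOTING}
Let $L=e^{T\Lip b}\Lip h$.
\begin{enumerate}
\item System \eqref{SHOOT} has a unique solution $\gamma=\Gamma(\lambda,z,x)$, and $\Gamma:\M\times\R^d\times\R^d\to\HH$ is $C^1$. For $|x-z|\le L\|\lambda\|$,
\begin{equation}\label{GAMMA}
\|\Gamma\|_{W^{1,\infty}}\le C\omega(z),\qquad\|\partial_{(z,x)}\Gamma\|_{W^{1,\infty}}\le C,\qquad\|\partial_\lambda\Gamma[\kappa]\|_\infty\le C\omega(z)\|\kappa\|_*.
\end{equation}
\item The functional $\A(\lambda,z,\cdot)$ has minimizers. Each of them satisfies $\gamma=\Gamma(\lambda,z,\gamma_0)$ and
\begin{equation}\label{APRIORI}
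|\gamma_0-z|\le L\|\lambda\|,\qquad|\dot\gamma_s-b(\gamma_s)|\le L\,|\lambda|\big((s,T]\big)\quad\text{for a.e. }s.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The first equation of \eqref{SHOOT} defines $\gamma$ as a $C^1$ function of $(x,v)\in\R^d\times L^\infty$. The second one then reads $v=\Psi(v)$, where $\Psi$ is $C^1$ in $(\lambda,z,x,v)$. The set
\[
\big\{v\ :\ |v_s|\le(|x-z|+\|\lambda\|\Lip h)e^{s\Lip b}\big\}
\]
is preserved by $\Psi$ and contains every solution. On this set, $|\Psi(v)_s-\Psi(v')_s|\le C\int_0^s|v-v'|$. Picard iteration gives existence and uniqueness. The same Volterra bound shows that $I-D_v\Psi$ is invertible, so $\Gamma$ is $C^1$ by the implicit function theorem.

The first estimate in \eqref{GAMMA} follows from Gr\"onwall's lemma. The derivative $(\eta,w)$ of $(\gamma,v)$ in a direction $(\kappa,\zeta,\xi)$ satisfies $\eta_0=\xi$, $\dot\eta=Db(\gamma)\eta+w$ and
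\[
|w_s|\le C\Big(|\xi|+|\zeta|+\int_0^s|w_r|\dr r\Big)+|e_s|,\qquad e_s=\int_{[0,s]}Dh(\gamma_r)^T\kappa(\mathrm dr).
\]
If $\sigma:[0,T]\to\R^d$ is measurable with $|\sigma|\le1$, then
\[
\int_0^T\sigma_s\cdot e_s\dr s=\int\Big(Dh(\gamma_r)\int_r^T\sigma_s\dr s\Big)\cdot\kappa(\mathrm dr)\le C\omega(z)\|\kappa\|_*.
\]
Hence $\|e\|_{L^1}\le C\omega(z)\|\kappa\|_*$, and Gr\"onwall's lemma gives the two other estimates.

The functional $\A$ is $C^2$, and it is weakly lower semi-continuous in $\gamma\in\HH$. It is coercive, because $\|\gamma\|_\HH\le C(1+|\gamma_0|+\|\dot\gamma-b(\gamma)\|_{L^2})$ and $H_\lambda$ has linear growth. Minimizers therefore exist. With $v=\dot\gamma-b(\gamma)$, the Euler--Lagrange equation reads
\[
v_s=\int_s^TDb(\gamma)^Tv\dr r+\int_{(s,T]}Dh(\gamma)^T\dr\lambda,\qquad
\gamma_0-z=\int_0^TDb(\gamma)^Tv\dr r+\int_{[0,T]}Dh(\gamma)^T\dr\lambda.
\]
Subtracting these identities gives \eqref{SHOOT}, and Gr\"onwall's lemma gives \eqref{APRIORI}.
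\end{proof}

We now introduce
\[
u(\lambda,z)=\frac12|z|^2-\min_\gamma\A(\lambda,z,\gamma)=\max_\gamma\big\{z\cdot\gamma_0+H_\lambda(\gamma)-\A(0,0,\gamma)\big\},
\]
which is convex in $(\lambda,z)$, and the excess $E(\lambda,z,\gamma)=\A(\lambda,z,\gamma)-\min\A(\lambda,z,\cdot)$. For every $\gamma\in\HH$,
\begin{equation}\label{SUBGRAD}
u(\lambda',z')-u(\lambda,z)\ge\gamma_0\cdot(z'-z)+H_{\lambda'-\lambda}(\gamma)-E(\lambda,z,\gamma).
\end{equation}
Applied to minimizers, this shows that $u$ is Lipschitz on bounded sets.

\begin{definition}
The pair $(\lambda,z)$ is \emph{regular} if the minimizer $\gamma^{\lambda,z}$ is unique and the second variation $A=D^2_\gamma\A(\lambda,z,\gamma^{\lambda,z})$ is coercive on $\HH$. Its Green matrix $G(r,s)\in\R^{d\times d}$ is then defined by
\[
A\big(G(\cdot,s)\xi,\eta\big)=\xi\cdot\eta_s\qquad\text{for all }\xi\in\R^d,\ \eta\in\HH.
\]
\end{definition}

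The kernel $G$ is continuous and nonnegative definite, and $G(r,s)=G(s,r)^T$.

\begin{lemma}\label{REGULAR}
For every $\lambda\in\M$, the pair $(\lambda,z)$ is regular for almost every $z$. The regular pairs form an open set, on which $(\lambda,z)\mapsto\gamma^{\lambda,z}$ is $C^1$, with
\begin{equation}\label{SMOOTH}
\partial_z\gamma_r=G(r,0),\qquad\partial_\lambda\gamma_r[\kappa]=\int G(r,s)Dh(\gamma_s)^T\kappa(\mathrm ds),\qquad\partial_\lambda u[\kappa]=H_\kappa(\gamma).
\end{equation}
\end{lemma}

\begin{proof}
By Alexandrov's theorem, for almost every $z$ the convex function $u(\lambda,\cdot)$ has a gradient $x$ at $z$, and there is $M>0$ such that
\[
u(\lambda,z')\le u(\lambda,z)+x\cdot(z'-z)+M|z'-z|^2
\]
for $z'$ near $z$. By \eqref{SUBGRAD}, every minimizer starts at $x$, so the minimizer is unique by Lemma~\ref{SHOOTING}. Taking $z'=z+(\gamma_0-x)/(2M)$ in \eqref{SUBGRAD}, we get $E(\lambda,z,\gamma)\ge|\gamma_0-x|^2/(4M)$ for every path with $\gamma_0$ near $x$. Thus $A(\eta,\eta)\ge|\eta_0|^2/(2M)$.

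The form $A$ is a nonnegative compact perturbation of $|\eta_0|^2+\int|\dot\eta|^2$. If it were not coercive, its kernel would contain some $\eta\ne0$. We would have $\eta_0=0$, and $\eta$ would solve the linearized Euler--Lagrange equation, hence the linearization of \eqref{SHOOT} with $(\kappa,\zeta,\xi)=0$. This forces $\eta=0$, so $(\lambda,z)$ is regular.

Let $(\lambda_j,z_j)$ converge to a regular pair, and let $\gamma^j$ be corresponding minimizers. The points $\gamma^j_0$ are bounded and $\gamma^j=\Gamma(\lambda_j,z_j,\gamma^j_0)$, so the sequence is relatively compact in $\HH$. Its limit points are minimizers, hence $\gamma^j\to\gamma^{\lambda,z}$. The remaining claims follow from the implicit function theorem applied to $D_\gamma\A=0$.
\end{proof}

\subsection{The covariance kernel}

We define
\[
X^\lambda(z)=\gamma_0^{\lambda,z}=\nabla_zu(\lambda,z),\qquad\rho^\lambda_r=\big(z\mapsto\gamma^{\lambda,z}_r\big)_\#\mu_0,\qquad Y^\lambda_r=\langle h,\rho^\lambda_r\rangle.
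\]
Since $X^\lambda$ is the gradient of a convex function and $|X^\lambda-z|\le L\|\lambda\|$, an integration by parts gives
\[
\int\chi\dr|DX^\lambda|\le d\int\chi\dr z+L\|\lambda\|\int|\nabla\chi|\dr z\qquad\text{for }0\le\chi\in C^1_c(\R^d).
\]
This bounds $|DX^\lambda|$ on compact sets. By (H2) and truncation, it also gives
\begin{equation}\label{MASS}
\int\omega\,p\dr|DX^\lambda|\le C.
\end{equation}
We use the notation of Section~\ref{BV} for $X=X^\lambda$. The jump set $S$ is the set of shocks. On $S$, the paths $\gamma^\pm=\Gamma(\lambda,z,X^\pm)$ are limits of minimizers, hence two distinct minimizers, and we write $[f(\gamma)]=f(\gamma^+)-f(\gamma^-)$. Outside $S$, the path $\gamma=\Gamma(\lambda,z,X(z))$ is a minimizer for the same reason, and we set $J_r=\partial_x\Gamma_r(\lambda,z,X(z))$.

\begin{definition}
For a scalar or vector-valued test function $\phi$ and $r,s\in[0,T]$, the \emph{covariance kernel} is
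\begin{equation}\label{KERNEL}
\begin{aligned}
\Sigma^\phi_\lambda(r,s)={}&\int_{\R^d}D\phi(\gamma_r)\,G(r,s)\,Dh(\gamma_s)^T\,p\dr z
+\int_S\frac{[\phi(\gamma_r)]\,[h(\gamma_s)]^T}{|[\gamma_0]|}\,p\dr\Ha\\
&+\int_{\R^d}p\,D\phi(\gamma_r)J_r\,D^cX(\mathrm dz)\,J_s^TDh(\gamma_s)^T.
\end{aligned}
\end{equation}
We call these three integrals the regular, shock and Cantor terms.
\end{definition}

\begin{lemma}\label{KERNELPROP}
The kernel $\Sigma^\phi_\lambda$ is well defined and continuous in $(r,s)$, and $\Sigma^h_\lambda$ is symmetric and nonnegative definite. Let $\phi$ be scalar, $r\in[0,T]$ and $\kappa\in\M$, and set
\[
F(\lambda,z,x)=\phi(\Gamma_r(\lambda,z,x)),\qquad\overline{\nabla F}(z)=\int_0^1\nabla_xF\big(\lambda,z,X^-+\theta[X]\big)\dr\theta,\qquad g(z)=H_\kappa(\gamma^{\lambda,z}).
\]
Then $|Dg|\le C\omega\|\kappa\|_*(\mathrm dz+|DX|)$, and
\begin{equation}\label{IDENTITY}
\int\Sigma^\phi_\lambda(r,s)\,\kappa(\mathrm ds)=\int\partial_\lambda F(\lambda,z,X)[\kappa]\,p\dr z+\int p\,\overline{\nabla F}\cdot\mathrm dDg.
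\end{equation}
The absolute value of this quantity is at most $C\Lip(\phi)\|\kappa\|_*$.
\end{lemma}

\begin{proof}
We differentiate $\gamma^{\lambda,z}=\Gamma(\lambda,z,X^\lambda(z))$ at a regular pair and use \eqref{SMOOTH}. For $a\in\R^m$, this gives
\[
G(s,0)=\partial_z\Gamma_s+J_s\nabla X,\qquad G(r,s)Dh(\gamma_s)^Ta=\partial_\lambda\Gamma_r[a\delta_s]+J_rG(0,s)Dh(\gamma_s)^Ta.
\]
By \eqref{GAMMA}, $|G(r,s)Dh(\gamma_s)^T|\le C(\omega+|\nabla X|)$. Moreover, $|J_r|\le C$ and $|[\gamma_r]|\le C|[X]|$. The three terms of \eqref{KERNEL} are thus dominated, uniformly in $(r,s)$, by the measure $C\Lip(\phi)\,p\,(\omega\dr z+|DX|)$, which is finite by \eqref{MASS}. Continuity follows by dominated convergence. For $\phi=h$, each term is symmetric and nonnegative definite.

We apply \eqref{VOLPERT} to $f(z,x)=H_\kappa(\Gamma(\lambda,z,x))$. By \eqref{GAMMA}, the map $s\mapsto Dh(\Gamma_s)\partial_{(z,x)}\Gamma_s$ has $W^{1,\infty}$ norm at most $C\omega$. Hence $|\nabla f|\le C\omega\|\kappa\|_*$ for $|x-z|\le L\|\lambda\|$, which gives the bound on $Dg$. We now identify the three parts of the right-hand side of \eqref{IDENTITY}.
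\begin{itemize}
\item On the open set of regular points, which has full measure, \eqref{SMOOTH} and the symmetry of $G$ give
\[
\nabla g=\int G(0,s)Dh(\gamma_s)^T\kappa(\mathrm ds)=\partial_\lambda X[\kappa].
\]
Therefore $\partial_\lambda F[\kappa]+\nabla_xF\cdot\nabla g=D\phi(\gamma_r)\,\partial_\lambda\gamma_r[\kappa]$, which yields the regular term.
\item On $S$ we have $n=[X]/|[X]|$, so $\overline{\nabla F}\cdot n=[\phi(\gamma_r)]/|[\gamma_0]|$. The jump of $g$ is $\int[h(\gamma_s)]\cdot\kappa(\mathrm ds)$. This yields the shock term.
\item Outside $S$ we have $\overline{\nabla F}=J_r^T\nabla\phi(\gamma_r)$ and $\nabla_xf=\int J_s^TDh(\gamma_s)^T\kappa(\mathrm ds)$, which yields the Cantor term.
\end{itemize}
The last claim follows from \eqref{IDENTITY}, \eqref{GAMMA} and \eqref{MASS}.
\end{proof}

\subsection{The response formula}

The kernel is not assumed to depend continuously on $\lambda$, and shocks may appear, merge or disappear as $\lambda$ varies. The following formula holds nevertheless along every Lipschitz curve.

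\begin{theorem}\label{RESPONSE}
Let $t\in[t_1,t_2]\mapsto\lambda^t\in\M$ be Lipschitz. For every test function $\phi$ and every $r\in[0,T]$,
\begin{equation}\label{CHAIN}
\big\langle\phi,\rho_r^{\lambda^{t_2}}-\rho_r^{\lambda^{t_1}}\big\rangle=\int_{t_1}^{t_2}\int\Sigma^\phi_{\lambda^t}(r,s)\,\dot\lambda^t(\mathrm ds)\dr t.
\end{equation}
In particular, for $\lambda,\lambda'$ in a bounded subset of $\M$,
\begin{equation}\label{WONE}
W_1(\rho^\lambda_r,\rho^{\lambda'}_{r'})\le C\big(\|\lambda-\lambda'\|_*+|r-r'|\big).
\end{equation}
\end{theorem}

\begin{proof}
We write $u^t=u(\lambda^t,\cdot)$, $X^t=\nabla u^t$ and $g^t(z)=H_{\dot\lambda^t}(\gamma^{\lambda^t,z})$, and we take $F$ as in Lemma~\ref{KERNELPROP}. Let $\varrho_\varepsilon=\varepsilon^{-d}\varrho(\cdot/\varepsilon)$ be a nonnegative radial mollifier with compact support, and set
\[
X^t_\varepsilon=\varrho_\varepsilon*X^t=\nabla\varrho_\varepsilon*u^t.
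\]
We still have $|X^t_\varepsilon-z|\le L\|\lambda^t\|$.

\textbf{Differentiation at fixed $\varepsilon$.} The map $t\mapsto u^t(z)$ is Lipschitz, locally uniformly in $z$. Let $t$ be a time at which $\dot\lambda^t$ exists. By Lemma~\ref{REGULAR}, $\partial_tu^t(z)=g^t(z)$ for almost every $z$. By dominated convergence,
\[
\partial_tX^t_\varepsilon=\nabla\varrho_\varepsilon*g^t=\varrho_\varepsilon*Dg^t.
\]
The map $F$ is $C^1$, and by \eqref{GAMMA} the linear form $\partial_\lambda F$ is continuous for $\|\cdot\|_*$. Therefore, for $\chi\in C_c(\R^d)$, the Lipschitz function $I_\varepsilon(t)=\int\chi F(\lambda^t,z,X^t_\varepsilon)\dr z$ satisfies
\begin{equation}\label{MOLLIFIED}
I_\varepsilon'(t)=\int\chi\,\partial_\lambda F(\lambda^t,z,X^t_\varepsilon)[\dot\lambda^t]\dr z+\int\varrho_\varepsilon*\big(\chi\nabla_xF(\lambda^t,\cdot,X^t_\varepsilon)\big)\cdot\mathrm dDg^t.
\end{equation}
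By Lemma~\ref{KERNELPROP} and the local bound on $|DX^t|$, this is bounded uniformly in $t$ and $\varepsilon\le1$.

\textbf{Passage to the limit.} Fix such a time $t$ and a point $z$ at which \eqref{BLOWUP} holds for $X=X^t$. Then, locally uniformly in $w$,
\[
X^t_\varepsilon(z+\varepsilon w)\longrightarrow X^-+\Theta(w\cdot n)[X],\qquad\Theta(a)=\int_{\{w'\cdot n<a\}}\varrho(w')\dr w'.
\]
Under the probability $\varrho(w)\dr w$, the variable $\Theta(w\cdot n)$ is uniform on $[0,1]$, because $\Theta$ is the continuous distribution function of $w\cdot n$. Hence
\[
\varrho_\varepsilon*\big(\chi\nabla_xF(\lambda^t,\cdot,X^t_\varepsilon)\big)(z)\longrightarrow\chi(z)\int_0^1\nabla_xF\big(\lambda^t,z,X^-+\theta[X]\big)\dr\theta=\chi(z)\overline{\nabla F}(z).
\]
This holds $\Ha$-almost everywhere, thus $|Dg^t|$-almost everywhere. We integrate \eqref{MOLLIFIED} in time and use dominated convergence, first in $z$ and then in $t$. We obtain
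\[
\Big[\int\chi\,\phi(\gamma_r^{\lambda^t,z})\dr z\Big]_{t=t_1}^{t=t_2}=\int_{t_1}^{t_2}\Big(\int\chi\,\partial_\lambda F(\lambda^t,z,X^t)[\dot\lambda^t]\dr z+\int\chi\,\overline{\nabla F}\cdot\mathrm dDg^t\Big)\dr t.
\]
Finally we let $\chi\ge0$ increase to $p$, which is justified by \eqref{MASS}. Identity \eqref{IDENTITY} then gives \eqref{CHAIN}. The integrand in \eqref{CHAIN} is measurable in $t$, being a pointwise limit of measurable functions.

For \eqref{WONE}, we apply \eqref{CHAIN} to the segment from $\lambda$ to $\lambda'$, and we use the last claim of Lemma~\ref{KERNELPROP} and the Kantorovich duality. The dependence on $r$ follows from the first bound in \eqref{GAMMA}.
\end{proof}

\section{The Mortensen equation on the Wasserstein space}

\subsection{Existence and uniqueness of the observer}

We first identify the multiplier that corresponds to the observer. We allow an additional measure $\kappa$, which will represent either new data or a linear perturbation of $\V$.

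\begin{lemma}\label{MULT}
For $t\le T$ and $\kappa\in\M$, the equation
\[
\ell=y-Y^{\ell+\kappa}\quad\text{in }L^2(0,t;\R^m)
\]
has a unique solution $\ell_t(\kappa)$. For $\kappa,\kappa'$ in a bounded set, $\|\ell_t(\kappa)\|_{L^\infty}\le C$ and $\|\ell_t(\kappa)-\ell_t(\kappa')\|_{L^2}\le C\|\kappa-\kappa'\|_*$. The curve $t\mapsto\ell_t(0)\in\M$ is Lipschitz.
\end{lemma}

\begin{proof}
We write \eqref{SUBGRAD} with $z'=z$ for the minimizers at $\lambda$ and at $\lambda'$, add the two inequalities and integrate against $\mu_0$. This gives $\int(Y^\lambda-Y^{\lambda'})\cdot\mathrm d(\lambda-\lambda')\ge0$. The map $\ell\mapsto Y^{\ell+\kappa}$ is thus monotone on $L^2(0,t)$, and it is continuous by \eqref{WONE}. By Minty's theorem, $\ell\mapsto\ell+Y^{\ell+\kappa}$ is a bijection with a $1$-Lipschitz inverse.

It follows that $\|\ell_t(\kappa)\|_{L^2}\le\|y-Y^\kappa\|_{L^2}\le C$, and the equation then gives the $L^\infty$ bound. With $\ell'=\ell_t(\kappa')$, it also follows that
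\[
\|\ell_t(\kappa)-\ell'\|_{L^2}\le\|Y^{\ell'+\kappa}-Y^{\ell'+\kappa'}\|_{L^2}\le C\|\kappa-\kappa'\|_*.
\]
For $t<t'$, let $\kappa$ be the restriction of $\ell_{t'}(0)$ to $(t,t']$. Then $\|\kappa\|\le C(t'-t)$, and $\ell_{t'}(0)=\ell_t(\kappa)+\kappa$ by uniqueness. This proves the last claim.
\end{proof}

\begin{prop}\label{UNIQUE}
For $t\le T$ and $a\in\R^m$, the function $\mu\mapsto\V(t,\mu)-a\cdot\langle h,\mu\rangle$ has a unique minimizer $\hat\mu_t[a]$ on $\Pro$, namely $\rho^\lambda_t$ with $\lambda=\ell_t(a\delta_t)+a\delta_t$. In particular, the Mortensen observer $\hat\mu_t=\hat\mu_t[0]$ is unique.
\end{prop}

\begin{proof}
Let $\ell=\ell_t(a\delta_t)$. We expand the square in \eqref{LAGR} using $y-Y^\Pi=\ell+(Y^\lambda-Y^\Pi)$. For every plan of finite cost,
\[
\int\A(0,z,\gamma)\dr\Pi+\frac12\|y-Y^\Pi\|_{L^2(0,t)}^2-a\cdot Y_t^\Pi=c+\int E(\lambda,z,\gamma)\dr\Pi+\frac12\|Y^\Pi-Y^\lambda\|^2_{L^2(0,t)},
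\]
where $c$ does not depend on $\Pi$. The last two terms are nonnegative, and they vanish for the law $\Pi^\lambda$ of $(z,\gamma^{\lambda,z})$. Hence $\rho^\lambda_t$ is a minimizer.

If $\mu$ is any minimizer, there are plans $\Pi_j$ with $\gamma_t\sim\mu$ and $\int E\dr\Pi_j\to0$. The function $E(\lambda,\cdot,\cdot)$ is lower semi-continuous on $\R^d\times C([0,T];\R^d)$, and the sets $\{|z|\le R,\ E\le R\}$ are compact. The sequence $(\Pi_j)$ is therefore tight, and any limit point is concentrated on $\{E=0\}$. By Lemma~\ref{REGULAR}, this limit point is $\Pi^\lambda$, so $\mu=\rho^\lambda_t$.
\end{proof}

\subsection{Derivation of the equation}

\begin{definition}
For $t\le T$ and $\lambda\in\M$, let $K_{t,\lambda}:[0,t]\to\R^{m\times m}$ solve the Wiener--Hopf equation
\begin{equation}\label{WH}
K_{t,\lambda}(r)+\int_0^t\Sigma^h_\lambda(r,s)K_{t,\lambda}(s)\dr s=\Sigma^h_\lambda(r,t),\qquad0\le r\le t.
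\end{equation}
The associated \emph{gain} is
\[
P_{t,\lambda}(\phi)=\Sigma^\phi_\lambda(t,t)-\int_0^t\Sigma^\phi_\lambda(t,s)K_{t,\lambda}(s)\dr s.
\]
\end{definition}

Since $\Sigma^h_\lambda$ is continuous and nonnegative definite, \eqref{WH} has a unique solution in $L^2$, and this solution is continuous. The gain is thus defined and finite for every $t$ and $\lambda$. We can now state our main result.

\begin{theorem}\label{MAIN}
Assume (H1)--(H3) and let $T>0$.
\begin{enumerate}
\item The evolution equation
\begin{equation}\label{RECURSION}
\dot\lambda^t=\iota_t\,\delta_t-\one_{[0,t]}(s)\,K_{t,\lambda^t}(s)\,\iota_t\dr s,\qquad\iota_t=y_t-\big\langle h,\rho_t^{\lambda^t}\big\rangle,\qquad\lambda^0=0,
\end{equation}
imposed for almost every $t$, has exactly one Lipschitz solution $[0,T]\to\M$. For every $t$, the measure $\hat\mu_t=\rho_t^{\lambda^t}$ is the unique minimizer of $\V(t,\cdot)$.
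\item The curve $t\mapsto\hat\mu_t$ starts at $\mu_0$ and is Lipschitz for $W_1$. With $P_t=P_{t,\lambda^t}$, for every test function $\phi$ and almost every $t$,
\begin{equation}\label{MORTENSEN}
\frac{\mathrm d}{\mathrm dt}\langle\phi,\hat\mu_t\rangle=\langle b\cdot\nabla\phi,\hat\mu_t\rangle+P_t(\phi)\big(y_t-\langle h,\hat\mu_t\rangle\big).
\end{equation}
\item In the direction of the innovation $\iota_t$, the gain is the derivative of the minimizer of the perturbed value function: for every test function $\phi$ and almost every $t$,
\[
P_t(\phi)\,\iota_t=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\big\langle\phi,\hat\mu_t[\varepsilon\iota_t]-\hat\mu_t\big\rangle.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{The recursion.} Let $t\mapsto\lambda^t$ be any Lipschitz curve with $\lambda^0=0$. Define $\iota_t$ as in \eqref{RECURSION}, and set
\[
c^\phi(t,r)=\int\Sigma^\phi_{\lambda^t}(r,s)\,\dot\lambda^t(\mathrm ds),\qquad\nu^t=\one_{[0,t]}(s)\big(y_s-Y^{\lambda^t}_s\big)\dr s.
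\]
The function $c^\phi$ is bounded, measurable in $t$ and continuous in $r$. By Theorem~\ref{RESPONSE}, the density of $\nu^t$ at $s\le t$ is $\iota_s-\int_s^tc^h(\tau,s)\dr\tau$. Hence $t\mapsto\nu^t$ is Lipschitz and, by Fubini's theorem,
\begin{equation}\label{NUDOT}
\dot\nu^t=\iota_t\,\delta_t-\one_{[0,t]}(s)\,c^h(t,s)\dr s\qquad\text{for a.e. }t.
\end{equation}

Take first $\lambda^t=\ell_t(0)$, which is Lipschitz by Lemma~\ref{MULT} and satisfies $\lambda^t=\nu^t$. Inserting \eqref{NUDOT} in the definition of $c^h$, we find
\[
c^h(t,r)+\int_0^t\Sigma^h_{\lambda^t}(r,s)\,c^h(t,s)\dr s=\Sigma^h_{\lambda^t}(r,t)\,\iota_t.
\]
By uniqueness in \eqref{WH}, $c^h(t,\cdot)=K_{t,\lambda^t}\iota_t$ on $[0,t]$, and \eqref{NUDOT} becomes \eqref{RECURSION}.

Conversely, let $\lambda^t$ be a Lipschitz solution of \eqref{RECURSION}. For $r\le t$, equation \eqref{WH} gives
\[
c^h(t,r)=\Big(\Sigma^h_{\lambda^t}(r,t)-\int_0^t\Sigma^h_{\lambda^t}(r,s)K_{t,\lambda^t}(s)\dr s\Big)\iota_t=K_{t,\lambda^t}(r)\,\iota_t.
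\]
Thus $\dot\nu^t=\dot\lambda^t$ almost everywhere, and $\nu^t=\lambda^t$ for all $t$. This means that $\lambda^t=\ell_t(0)$. Together with Proposition~\ref{UNIQUE}, this proves the first point.

\textbf{The equation for $\hat\mu_t$.} We have $\hat\mu_0=\mu_0$ by \eqref{APRIORI}, and the Lipschitz bound follows from \eqref{WONE}. Let $(t_k)$ be a partition of $[0,t]$. By \eqref{APRIORI}, the minimizers for $\lambda^{t_k}$ follow the flow of $b$ after time $t_k$. Using this fact for the first term below, and \eqref{CHAIN} for the second, we get
\begin{align*}
\langle\phi,\hat\mu_{t_{k+1}}-\hat\mu_{t_k}\rangle
&=\big\langle\phi,\rho_{t_{k+1}}^{\lambda^{t_k}}-\rho_{t_k}^{\lambda^{t_k}}\big\rangle+\big\langle\phi,\rho_{t_{k+1}}^{\lambda^{t_{k+1}}}-\rho_{t_{k+1}}^{\lambda^{t_k}}\big\rangle\\
&=\int_{t_k}^{t_{k+1}}\Big(\big\langle b\cdot\nabla\phi,\rho_\tau^{\lambda^{t_k}}\big\rangle+c^\phi(\tau,t_{k+1})\Big)\dr\tau.
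\end{align*}
We sum over $k$ and let the mesh tend to $0$. The function $b\cdot\nabla\phi$ is continuous with at most linear growth, so its integral is continuous for $W_1$. By \eqref{WONE} and dominated convergence,
\[
\langle\phi,\hat\mu_t-\mu_0\rangle=\int_0^t\big(\langle b\cdot\nabla\phi,\hat\mu_\tau\rangle+c^\phi(\tau,\tau)\big)\dr\tau.
\]
By \eqref{RECURSION}, $c^\phi(\tau,\tau)=P_\tau(\phi)\iota_\tau$, which proves \eqref{MORTENSEN}.

\textbf{Identification of the gain.} Let $t<T$ be a Lebesgue point of $y$ at which \eqref{MORTENSEN} holds, and let $\kappa_\varepsilon$ be the restriction of $\lambda^{t+\varepsilon}$ to $(t,t+\varepsilon]$. By \eqref{WONE}, its density is $y_s-\langle h,\hat\mu_t\rangle+O(\varepsilon)$, so that $\|\kappa_\varepsilon-\varepsilon\iota_t\delta_t\|_*=o(\varepsilon)$. Since $\lambda^{t+\varepsilon}=\ell_t(\kappa_\varepsilon)+\kappa_\varepsilon$, Lemma~\ref{MULT}, Proposition~\ref{UNIQUE} and \eqref{WONE} give
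\[
W_1\big(\hat\mu_t[\varepsilon\iota_t],\rho_t^{\lambda^{t+\varepsilon}}\big)=o(\varepsilon).
\]
By \eqref{APRIORI}, the minimizers for $\lambda^{t+\varepsilon}$ satisfy $|\dot\gamma-b(\gamma)|\le C\varepsilon$ on $(t,t+\varepsilon)$. Therefore
\[
\big\langle\phi,\rho_t^{\lambda^{t+\varepsilon}}\big\rangle=\langle\phi,\hat\mu_{t+\varepsilon}\rangle-\varepsilon\langle b\cdot\nabla\phi,\hat\mu_t\rangle+o(\varepsilon)=\langle\phi,\hat\mu_t\rangle+\varepsilon P_t(\phi)\iota_t+o(\varepsilon),
\]
which concludes the proof.
\end{proof}

\begin{remark}
The correction in \eqref{MORTENSEN} equals $\int\Sigma^\phi_{\lambda^t}(t,s)\,\dot\lambda^t(\mathrm ds)$. Its regular and Cantor terms involve only $\nabla\phi$ at the endpoints of the minimizers. Its shock term is
\[
\int_S\big(\phi(\gamma^+_t)-\phi(\gamma^-_t)\big)\,j_t\dr\Ha,\qquad j_t=p\,\frac{H_{\dot\lambda^t}(\gamma^+)-H_{\dot\lambda^t}(\gamma^-)}{|\gamma_0^+-\gamma_0^-|}.
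\]
It transfers mass from $\gamma^-_t$ to $\gamma^+_t$ at the signed rate $j_t$. If $b$ and $h$ are affine, then $X^\lambda$ is affine and only the regular term remains. In that case $G$ is the covariance of the solution of $\mathrm d\gamma=b(\gamma)\dr s+\mathrm dB_s$ with $\gamma_0\sim\mathcal N(z,I)$, and \eqref{WH} is the Wiener--Hopf equation of \cite{KB61}.
\end{remark}

\begin{remark}
The response formula also applies to the observation cost $\frac12\int|y_s-h|^2\dr\rho_s$ considered in \cite{Mor26}, provided that $h$ is in addition bounded. This cost is affine in the moments of $\tilde h=(h,|h|^2)$, which satisfies (H1). With $\tilde h$ in place of $h$, the multiplier is explicit: $\lambda^t=\one_{[0,t]}(y_s,-\frac12)\dr s$. The measure $\rho_t^{\lambda^t}$ is then the law of the classical estimator $\hat x_t$ when its prior guess $z$ is drawn from $\mu_0$. The second step of the proof gives an exact equation for this law, with correction $\Sigma^\phi_{\lambda^t}(t,t)(y_t,-\frac12)$. Its regular term,
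\[
\int\nabla\phi(\gamma_t)\cdot G(t,t)Dh(\gamma_t)^T\big(y_t-h(\gamma_t)\big)\,p\dr z,
\]
has the form of \eqref{CLASSIC}. The singular terms supply what \eqref{CLASSIC} misses.
\end{remark}

\section{Necessity of the nonlocal term}

The curves that compete in the definition of $\V$ all solve a continuity equation. We now show that the observer need not solve one. The example is a sensor that measures the mass near a point, and the factor $k$ below is its precision.

\begin{theorem}\label{JUMP}
Assume (H1) and (H2) with $m=1$, and assume that:
\begin{enumerate}
\item $h=kh_0$, where $h_0$ tends to $0$ at infinity and $\max h_0=h_0(x^*)=1$,
\item the support of $\mu_0$ is unbounded,
\item $y_s=h(\Phi_s(x^*))$ is the exact observation of the unperturbed solution starting at $\delta_{x^*}$.
\end{enumerate}
Then, for $k$ large enough, there is no Borel vector field $w$ with $\int_0^T\!\int|w_t|\dr\hat\mu_t\dr t<\infty$ such that $\partial_t\hat\mu_t+\nabla\cdot(w_t\hat\mu_t)=0$. Moreover, for $t$ in a set of positive measure, the shock term in \eqref{MORTENSEN} is nonzero for some $\phi$, and
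\[
\liminf_{t'\to t}\frac{W_2(\hat\mu_{t'},\hat\mu_t)}{|t'-t|^{1/2}}>0.
\]
\end{theorem}

\begin{proof}
We show that mass crosses an annulus that stays empty. After a translation, $x^*=0$.

\textbf{Choice of the constants.} Let $B=\|h_0\|_\infty$, and let $L$ be the constant of Lemma~\ref{SHOOTING} for $h_0$. Choose $r>0$ such that $h_0\le\frac12$ outside the open ball $B_r$, and $\theta_1>0$ such that
\begin{equation}\label{THETA}
\frac\theta2>2r^2+2r\sqrt{4B\theta+1}+1\qquad\text{for all }\theta\ge\theta_1.
\end{equation}
For $\theta\ge0$, let $\beta(\theta)=\mu_0(\{|z|>2r+2L\theta+2\})$, which is positive. Choose $R$ with $\mu_0(\{|z|>R\})<\beta(\theta_1)$, and set
\[
\theta_2=\max(\theta_1+1,R^2+2),\qquad\tau=2(\theta_2+1)/\beta(\theta_2).
\]
These constants do not depend on $k$. We consider times $t\le\tau/k^2$, and $o(1)$ refers to $k\to\infty$, uniformly in such $t$.

\textbf{Reduction to a static problem.} We have $H_{\lambda^t}(\gamma)=\int_0^tq^t_s\,h_0(\gamma_s)\dr s$, where
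\[
q^t_s=k^2\big(h_0(\Phi_s(0))-\langle h_0,\rho_s^{\lambda^t}\rangle\big).
\]
The function $\theta(t)=\int_0^tq^t_s\dr s$ is continuous by Theorem~\ref{MAIN}, and $\theta(0)=0$. We have $-Ck^2s\le q^t_s\le2Bk^2$ with $C$ independent of $k$. Hence $\|q^t\|_{L^1}$ is bounded and equals $\theta(t)+o(1)$. We apply Lemma~\ref{SHOOTING} to $h_0$ and $q^t$. For every $z$, every minimizer $\gamma$ and every $s\le t$,
\begin{equation}\label{SLOW}
|\gamma_s-\gamma_t|\le o(1)\,\omega(z),\qquad|\gamma_s-z|\le L\theta(t)+o(1)\,\omega(z).
\end{equation}
In particular, for $k$ large, $i\in\{1,2\}$ and $s\le t$,
\begin{equation}\label{OUTSIDE}
\theta(t)\le\theta_i\quad\Longrightarrow\quad\rho_s^{\lambda^t}(B_r)\le1-\beta(\theta_i).
\end{equation}
Write $x=\gamma_t$ and $\theta=\theta(t)$. Comparing $\gamma$ with the path $s\mapsto\Phi_s(x')$ gives
\[
\tfrac12|x-z|^2-\theta h_0(x)\le\tfrac12|x'-z|^2-\theta h_0(x')+o(1),
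\]
locally uniformly in $(z,x')$. For $\theta\ge0$, the choices $x'=z$ and $x'=0$ yield
\begin{equation}\label{STATIC}
|x-z|^2\le4B\theta+o(1),\qquad\theta\big(1-h_0(x)\big)\le\tfrac12|z|^2-\tfrac12|x-z|^2+o(1).
\end{equation}

\textbf{Transfer of mass.} Suppose that $\theta(t)\le\theta_2$ at $t=\tau/k^2$. Then \eqref{OUTSIDE} gives $\langle h_0,\rho_s^{\lambda^t}\rangle\le1-\beta(\theta_2)/2$ for $s\le t$, so $\theta(t)\ge\theta_2+1-o(1)$, which is absurd. There are thus $t_1<t_2\le\tau/k^2$ such that $\theta(t_i)=\theta_i$ and $\theta_1\le\theta\le\theta_2$ on $[t_1,t_2]$.

Let $t\in[t_1,t_2]$, and suppose that some minimizer satisfies $r\le|x|\le2r$. By \eqref{SLOW}, $z$ is then bounded independently of $k$. Since $\frac12|z|^2-\frac12|x-z|^2=\frac12|x|^2+x\cdot(z-x)$, the inequalities \eqref{STATIC} contradict \eqref{THETA}. No minimizer is therefore in this annulus at time $t$.

By \eqref{OUTSIDE}, $\hat\mu_{t_1}(B_r)\le1-\beta(\theta_1)$. At time $t_2$, the second inequality in \eqref{STATIC} shows that $h_0(x)>\frac12$ whenever $|z|\le R$. Hence $\hat\mu_{t_2}(B_r)>1-\beta(\theta_1)$.

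\textbf{Conclusion.} Let $\phi$ be smooth, equal to $1$ on $B_r$ and to $0$ outside $B_{2r}$. The Lipschitz function $t\mapsto\langle\phi,\hat\mu_t\rangle$ has a nonzero derivative on a subset of $[t_1,t_2]$ of positive measure. On the other hand, $\nabla\phi(\gamma_t)=0$ for every minimizer, so a continuity equation would force this derivative to vanish. For the same reason, all the terms on the right-hand side of \eqref{MORTENSEN} vanish except the shock term. Finally, mass that crosses the annulus travels a distance at least $r$, so that
\[
W_2^2(\hat\mu_{t'},\hat\mu_t)\ge r^2\,|\langle\phi,\hat\mu_{t'}-\hat\mu_t\rangle|\qquad\text{for }t,t'\in[t_1,t_2].\qedhere
\]
\end{proof}

\section{Convergence of the observer}

In this section we assume in addition that the drift is dissipative: for some $c_0,R>0$,
\begin{equation}\label{DISS}
b(x)\cdot x\le c_0(R^2-|x|^2)\qquad\text{for all }x\in\R^d.
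\end{equation}
A backward orbit either stays in $\overline{B_R}$ or tends to infinity. The points of the first kind form a compact invariant set $\Lambda$, the global attractor.

\begin{definition}
The pair $(b,h)$ is \emph{detectable} if any two probability measures $\nu,\nu'$ on $\Lambda$ such that $\langle h\circ\Phi_s,\nu\rangle=\langle h\circ\Phi_s,\nu'\rangle$ for all $s\le0$ are equal.
\end{definition}

For instance, suppose that $\Lambda=[-1,1]$ and that $b(x)=x-x^3$ and $h(x)=(x,x^2)$ on $\Lambda$. The moments of $(\Phi_s)_\#\nu$ satisfy $\dot m_j=j(m_j-m_{j+2})$, so $m_1$ and $m_2$ determine all the others and the pair is detectable.

\begin{lemma}\label{WINDOW}
Assume \eqref{DISS} and detectability. Let $(\rho^j,v^j)$ and $(\tilde\rho^j,\tilde v^j)$ solve \eqref{MODEL} on $[-T_j,0]$, where $T_j\to\infty$, with uniformly bounded second moments. If
\[
\int_{-T_j}^0\Big(\|v^j_s\|^2_{L^2(\rho^j_s)}+\|\tilde v^j_s\|^2_{L^2(\tilde\rho^j_s)}+|\langle h,\rho^j_s-\tilde\rho^j_s\rangle|^2\Big)\dr s\to0,
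\]
then $W_2(\rho^j_0,\tilde\rho^j_0)\to0$.
\end{lemma}

\begin{proof}
By superposition and Gr\"onwall's lemma, $W_2(\rho^j_s,(\Phi_{s-s'})_\#\rho^j_{s'})\to0$ for fixed $s,s'\le0$. By \eqref{DISS}, $\operatorname{dist}(\Phi_\sigma(x),B_R)\le e^{-c_0\sigma}|x|$ for $\sigma\ge0$. Taking $s=0$ and $s'=-\sigma$ with $\sigma$ arbitrarily large, we obtain $\int\operatorname{dist}(x,B_R)^2\dr\rho^j_0\to0$. The sequence $(\rho^j_0)$ is thus relatively compact for $W_2$, and so is $(\tilde\rho^j_0)$.

Let $(\nu,\tilde\nu)$ be a limit point. Along the corresponding subsequence, $\rho^j_s\to(\Phi_s)_\#\nu$ for every $s\le0$. The second moments of $(\Phi_s)_\#\nu$ are therefore bounded as $s\to-\infty$, and $\nu(\Lambda)=1$ by Fatou's lemma. The same holds for $\tilde\nu$. By Fatou's lemma again, and by continuity in $s$, the outputs of $\nu$ and $\tilde\nu$ agree for all $s\le0$. Hence $\nu=\tilde\nu$.
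\end{proof}

\begin{theorem}\label{CONV}
Assume (H1)--(H3) and \eqref{DISS}.
\begin{enumerate}
\item If $(b,h)$ is detectable and $(\rho^*,v^*)$ solves \eqref{MODEL} on $\R_+$ with $\sup_t\mathcal J_t(\rho^*,v^*)<\infty$, then $W_2(\hat\mu_t,\rho^*_t)\to0$ as $t\to\infty$.
\item For undisturbed signals, that is $v^*=0$ and $y=\langle h,\rho^*\rangle$, this convergence is uniform for $\rho_0^*$ in any bounded subset of $\Pro$.
\item If $(b,h)$ is not detectable, no estimator depending at time $t$ only on $y|_{[0,t]}$ has the uniform convergence property of the second point.
\end{enumerate}
\end{theorem}

\begin{proof}
Along a path with $\dot\gamma=b(\gamma)+v$, we have $\frac{\mathrm d}{\mathrm ds}|\gamma|^2\le2c_0R^2-c_0|\gamma|^2+|v|^2/c_0$. A bound on $\mathcal J_t$ therefore bounds the second moments on $[0,t]$, independently of $t$.

For the first point, $e(t)=\min\V(t,\cdot)$ is nondecreasing and bounded. By the proof of Proposition~\ref{UNIQUE}, it is attained by a curve that ends at $\hat\mu_t$. The running cost of this curve on $[t/2,t]$ is at most $e(t)-e(t/2)$, which tends to $0$. The running cost of $\rho^*$ on $[t/2,t]$ also tends to $0$, and Lemma~\ref{WINDOW} applies.

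For the second point, take $t_j\to\infty$, undisturbed signals $\rho^{*j}$ with bounded initial data, and optimal curves $\rho^j$ for the horizons $t_j$. Their costs are bounded. Hence there are intervals $[s_j-\sqrt{t_j},s_j]\subset[0,t_j/2]$ on which the running cost of $\rho^j$ tends to $0$. By Lemma~\ref{WINDOW}, $\delta_j=W_2(\rho^j_{s_j},\rho^{*j}_{s_j})\to0$. If $(x,x')$ is an optimal coupling of these two measures, the paths $(1-\sigma)\Phi_\sigma(x)+\sigma\Phi_\sigma(x')$, $\sigma\in[0,1]$, join $\rho^j_{s_j}$ to $\rho^{*j}_{s_j+1}$ at a running cost of at most $C\delta_j^2$. Following $\rho^{*j}$ afterwards costs nothing. By optimality, the running cost of $\rho^j$ on $[s_j,t_j]$ is at most $C\delta_j^2$. A second application of Lemma~\ref{WINDOW} gives $W_2(\rho^j_{t_j},\rho^{*j}_{t_j})\to0$.

For the third point, let $\nu\ne\nu'$ on $\Lambda$ have the same past outputs. The initial data $(\Phi_{-t})_\#\nu$ and $(\Phi_{-t})_\#\nu'$ are supported in $\Lambda$ and produce the same observations on $[0,t]$. For one of them, the error at time $t$ is at least $\frac12W_2(\nu,\nu')$.
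\end{proof}

\section{Conclusion and perspectives}

Under (H1)--(H3), the Mortensen observer on the space of probability measures is a recursive filter for all times and all locally bounded data. Convexity in the measure and the density of the prior replace the smallness conditions of the classical theory. The jumps that invalidate the classical equation become a finite term of the gain, which in general cannot be represented by a velocity field.

Some questions remain open. Our assumptions exclude observation maps of quadratic growth, such as the untruncated second moment, as well as the cost $\frac12W_2^2(\rho,\rho^{\rm obs}_t)$, both of which appear in \cite{Mor26}. The constants in Theorem~\ref{MAIN} depend on $T$, and the state $\lambda^t$ records the residual over the whole past. It would be useful to know when $K_{t,\lambda^t}(s)$ decays as $t-s$ grows, since this would allow implementations with finite memory.

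\end{document}
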